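# How Much a Data Release Must Reveal for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

A data holder must decide what to publish about decision-time histories so that a given collection of policy values and comparisons can be estimated. We determine, within a factor of 22, the smallest worst-case error attainable from $n$ records when the release reveals at most $B$ nats about the histories. The optimization covers randomized releases and releases that encode all records jointly. The result holds for every finite collection of evaluations, every known history law, and all $n$ and $B$. It requires either that the action probabilities are public or that the release may depend on the logged actions.

The answer is the value of a convex program that balances approximation of the evaluation weights against their second moment and a Gaussian width. The main step shows that an unbiased release of the weights costs the square of this width, measured as information times variance. Gaussian noise at a random, heavy-tailed precision attains this cost. An online version is exactly unbiased and needs no knowledge of the history law.

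For deterministic binary policies, the information needed per record is of the order of the dual VC dimension. For Lipschitz single-index policies, one nat per record gives error $O(n^{-1/2})$ in every dimension. A deterministic partition of the histories can require order $n$ nats per record for the same guarantee.

## 1 Introduction

The public Yahoo! Today Module log describes each user by six numbers computed from more than a thousand features [1]. Lee, Zou and Kosorok [2] asked when such a reduction still supports off-policy evaluation (OPE). They proved that a deterministic release identifies a specified set of evaluations exactly when it preserves their evaluation weights. They also reduced the best refinement into $m$ categories to an $m$-center problem. Their theory concerns deterministic maps and population laws. They leave open stochastic releases and the balance between evaluation and disclosure.

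For a rich set of policies, the weights determine the history, so an exact deterministic release hides nothing. The data holder then faces a quantitative question. With $n$ records and a limit $B$ on the information revealed, how accurately can the evaluations be estimated, and which release achieves this? We show that the optimal error is, up to an absolute constant,

$$
\inf_{v}\Big\{\|w-v\|_1+\frac{\|v\|_2}{\sqrt n}+\frac{W(v)}{\sqrt B}\Big\}.
$$

Here $w$ is the array of evaluation weights and $v$ ranges over surrogate weights. The term $W$ is a Gaussian width of the histories, viewed as vectors indexed by the evaluations. The results are as follows.

- **The cost of exactness.** At $r$ nats per record, the smallest second moment of an unbiased release of $v$ lies between $\max\{\|v\|_2^2,\,W(v)^2/(2r)\}$ and $\|v\|_2^2+4W(v)^2/r$ (Theorem 2.1).

- **Minimax error.** The displayed formula gives the minimax error over all releases and estimators within a factor of 22 (Theorem 3.1). The factor does not depend on the policies, the history law, the number of actions or overlap.

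- **Online repair.** When the history law is unknown, a sequential release is exactly unbiased and meets the budget. Its variance is optimal in the worst case over history laws, up to a constant and an explicit second-order term (Theorem 4.1).

- **Policy classes.** The formula gives matching bounds in terms of the dual VC dimension, identifies classes with slower than root-$n$ rates, and separates randomized releases from deterministic refinements (Section 5).

Estimation from a compressed description of remote covariates is a classical problem [3, 4]. Sharp results are known for particular targets, such as one correlation [5] or a density at a point [6]. The present formula covers an arbitrary finite family of linear targets. Its proof uses a recent area identity for Gaussian width [7, 8] and randomized telescoping [9, 10]. Appendix E states what is borrowed and where the results stop. We first treat a single record.

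## 2 Exact releases and their information cost

We use the model of [2]. The history $H$ has law $P$ on a standard Borel space $\mathcal H$. A finite-valued *base release* $G=R(H)$, possibly constant, is already public. Its fibers are $\mathcal H_R(g)=R^{-1}(g)$. The action $A\in\{1,\dots,K\}$ is conditionally independent of the potential outcomes $Y(a)\in[0,1]$ given $H$, and $Y=Y(A)$. Except in Corollary 3.4, behavior is *release-measurable*:

$$
\Pr(A=a\mid H)=\mu_a(G)>0 .
$$

A finite *evaluation contract* $\mathcal E$ lists linear combinations $V_b=\sum_j b_jV(\pi_j)$ of the values of known target policies. The evaluation weights are

$$
w_b(h,a)=\frac{\sum_j b_j\pi_j(a\mid h)}{\Pr(A=a\mid H=h)},\qquad\text{so that}\qquad V_b=\mathbb E\{w_b(H,A)Y\}.
$$

Each $w_b(H,A)$ is integrable, with known mean $\bar w_b=\sum_jb_j$. For an array of functions $v=(v_b)_{b\in\mathcal E}$, write

$$
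\|v\|_1=\max_b\mathbb E|v_b(H,A)|,\qquad \|v\|_2^2=\max_b\mathbb E\,v_b(H,A)^2 .
$$

A norm without a subscript is Euclidean. Logarithms are natural unless a base is shown.

### 2.1 Score releases and the release width

Let $v$ be bounded and measurable. A *score release for $v$* is a Markov kernel that maps $h$ to a random array $\hat v\in\mathbb R^{\mathcal E\times[K]}$ with

$$
\mathbb E(\hat v_{b,a}\mid H=h)=v_b(h,a)\qquad\text{for all }h,b,a .
$$

The array is drawn before the action, using independent randomness. A score release for $w$ is exact under every history law, since $V_b=\mathbb E(\hat w_{b,A}Y)$. Its precision is governed by its second moments. For $r>0$, define

$$
\Sigma_r(v)=\inf\Big\{\max_b\mathbb E\,\hat v_{b,A}^2:\ \hat v\text{ is a score release for }v,\ I(H;\hat v\mid G)\le r\Big\}.
$$

For a probability vector $\lambda$ on $\mathcal E$, represent a history by the vector

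$$
x_\lambda(h)=\Big(\sqrt{\lambda_b\,\mu_a(R(h))}\;v_b(h,a)\Big)_{b,a}.
$$

The *release width* of $v$ is

$$
W(v)=\sup_\lambda\ \sup_Z\ \mathbb E\langle x_\lambda(H),Z\rangle . \tag{1}
$$

The inner supremum is over all couplings of $H$ with a standard Gaussian vector $Z\in\mathbb R^{\mathcal E\times[K]}$ that is independent of $G$.

The functional $W$ is a seminorm, because it is a supremum over a symmetric family of linear functionals. It vanishes when $v$ is constant on each fiber, which for $v=w$ is the exactness condition of [2]. For each $\lambda$, the inner supremum is at most the average over fibers of the usual Gaussian width $\mathbb E\sup_{h\in\mathcal H_R(g)}\langle x_\lambda(h),Z\rangle$.

**Theorem 2.1 (Information cost of an unbiased release).** *For every bounded $v$ and every $r>0$,*

$$
\max\Big\{\|v\|_2^2,\ \frac{W(v)^2}{2r}\Big\}\ \le\ \Sigma_r(v)\ \le\ \|v\|_2^2+\frac{4W(v)^2}{r}.
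$$

Bounded weights can therefore be released exactly at any positive budget. A smaller budget raises the variance, and $W$ measures by how much.

### 2.2 Gaussian noise at a random precision

The upper bound comes from the following channel. Fix a compact set $T\subset\mathbb R^D$, a continuous penalty $\psi:T\to\mathbb R$, and $\kappa>0$. Let $\beta$ be a standard Brownian motion in $\mathbb R^D$. Let $S$ be independent of $\beta$, with

$$
\Pr(S>s)=\frac1{1+\kappa s},\qquad s\ge0 .
$$

For an input $x\in T$ and $s>0$, put

$$
\xi_s=x+\beta(s^{-2}),\qquad p_s\in\arg\min_{t\in T}\Big\{\frac s2\|\xi_s-t\|^2+\psi(t)\Big\},
$$

with ties broken lexicographically. The output is

$$
\hat x=p_S+\kappa\int_0^S(p_S-p_s)\,ds . \tag{2}
$$

Only $\xi_S$ carries information about $x$. The vectors $\xi_s$ with $s<S$ are obtained from it by adding more noise. The projection $p_S$ is biased, and the integral in (2) cancels this bias on average over $S$.

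Lemma A.1 shows that the variance is at most $\kappa\int_0^\infty\mathbb E\|p_s-x\|^2ds$. It also shows that the information is at most $\kappa^{-1}$ times the average of the same integral. For a suitable penalty, that average is at most twice the width, up to an arbitrarily small error.

## 3 Minimax error under an information budget

Theorem 2.1 concerns unbiased releases of one record. With finitely many records, some bias may be worth accepting, and the records could be encoded together. We now allow both.

### 3.1 Characterization

Consider $n$ independent records and a known law $P$. A *pre-action release* is a random element $M$ of a standard Borel space. It is drawn from a kernel given $H^n=(H_1,\dots,H_n)$, conditionally independently of all actions and potential outcomes. It has *budget $B$* if

$$
I(H^n;M\mid G^n)\le B .
$$

For a deterministic refinement, the left side is $n$ times the conditional entropy used to compare refinements in [2].

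The evaluator observes $(M,G^n,A^n,Y^n)$. Define

$$
\operatorname{Err}(n,B)=\inf_{M,\hat V}\ \max_{b\in\mathcal E}\ \sup\ \big\{\mathbb E(\hat V_b-V_b)^2\big\}^{1/2}.
$$

The infimum is over releases with budget $B$ and arbitrary estimators. The supremum is over all conditional laws of the potential outcomes given $H$. One release must serve the whole contract. Set

$$
\Psi(n,B)=\inf_{v\text{ bounded}}\Big\{\|w-v\|_1+\frac{\|v\|_2}{\sqrt n}+\frac{W(v)}{\sqrt B}\Big\}. \tag{3}
$$

**Theorem 3.1 (Minimax error of a budgeted release).** *For every $P$, every finite contract, every $n\ge1$ and every $B>0$,*

$$
\frac1{22}\,\Psi(n,B)\ \le\ \operatorname{Err}(n,B)\ \le\ \Psi(n,B).
$$

*The upper bound holds already for independent score releases $\hat v_1,\dots,\hat v_n$ and the estimator*

$$
\hat V_b=\frac{\bar w_b}{2}+\frac1n\sum_{i=1}^n\hat v_{i,b,A_i}\Big(Y_i-\frac12\Big). \tag{4}
$$

The three terms of (3) are bias, sampling error and the error caused by the budget. When $v$ is constant on fibers, the third term vanishes and the first is a $P$-averaged form of the evaluation-weight radius of [2]. Joint encoding and nonlinear estimation improve on (4) by at most a constant factor.

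**Corollary 3.2 (Fixed information per record).** *If $w$ is bounded and $r>0$ is fixed, then*

$$
\lim_{n\to\infty}\sqrt n\,\Psi(n,rn)=\|w\|_2+\frac{W(w)}{\sqrt r}.
$$

The critical budget is thus $W(w)^2/\|w\|_2^2$ nats per record. Above it, further disclosure improves the large-sample error by at most a constant factor. Below it, the effective sample size is proportional to $r$.

### 3.2 Bit budgets and within-fiber behavior variation

**Corollary 3.3 (Bit budgets).** *Restrict the release to a prefix-free binary string of expected length at most $k$, where $k\ge20$. The code may depend on $G^n$ and on a public seed independent of the data. Then the minimax error lies between $\Psi(n,k\log2)/22$ and $\sqrt2\,\Psi(n,k\log 2)$.*

Now let the known behavior policy $\mu(a\mid h)>0$ vary freely within fibers. Define

$$
W^\circ(v)=\sup_{\lambda,Z}\mathbb E\sum_b\sqrt{\lambda_b}\,v_b(H,A)Z_b ,
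$$

where $Z\in\mathbb R^{\mathcal E}$ is standard Gaussian and independent of $(G,A)$. Let $\Psi^\circ$ be (3) with $W^\circ$ in place of $W$.

**Corollary 3.4 (Arbitrary behavior).**

*(i) Suppose the release may depend on $(H^n,A^n)$ but not on outcomes, subject to $I(H^n;M\mid G^n,A^n)\le B$. Then the minimax error lies between $\Psi^\circ(n,B)/22$ and $\Psi^\circ(n,B)$.*

*(ii) If $\mu(a\mid h)\ge\mu_{\min}>0$, then pre-action releases satisfy*

$$
\Psi^\circ(n,B)/22\le\operatorname{Err}(n,B)\le\Psi^\circ(n,\mu_{\min}B).
$$

## 4 Online repair under an unknown history law

The release behind Theorem 2.1 uses $P$ to choose the penalty and to allocate precision across the contract. Without $P$, we drop the penalty and learn the allocation from scores that have already been released. Using those scores costs no further information.

Suppose each fiber contains at most $N$ distinct weight arrays and some fiber contains at least two. Take $v=w$ in the definition of $x_\lambda$, and put

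$$
\sigma_*^2=\max_{b,h}\sum_a\mu_a(R(h))\,w_b(h,a)^2,\qquad
W_*=\max_{g,\lambda}\mathbb E\max_{h\in\mathcal H_R(g)}\langle x_\lambda(h),Z\rangle .
$$

Neither quantity depends on $P$.

> **Algorithm 1. Online Gaussian repair**
>
> **Input.** A per-record budget $r>0$. Set
> $$\kappa=\frac{4W_*}{r},\qquad \bar s=\frac{2\log N}{\kappa r},\qquad L=\sigma_*^2\Big(1+\frac{4\log N}{r}\Big)^2 .$$
> For $i=1,\dots,n$, perform the following steps.
>
> **Allocation.** Let $\lambda_i$ be the probability vector with $\lambda_{i,b}\propto 2^{\sum_{j<i}\ell_{j,b}/L}$.
>
> **Noise.** Apply (2), with fresh randomness, to $x=x_{\lambda_i}(H_i)$, $T=x_{\lambda_i}(\mathcal H_R(G_i))$ and $\psi=0$. Replace $p_s$ by $x$ whenever $s\ge\bar s$.
>
> **Release.** Publish $\hat w_{i,b,a}=\hat x_{b,a}/\sqrt{\lambda_{i,b}\,\mu_a(G_i)}$.
>
> **Update.** Set $\ell_{i,b}=\sum_a\mu_a(G_i)\,\hat w_{i,b,a}^2$.

**Theorem 4.1 (Online repair guarantee).** *Under every $P$, Algorithm 1 has budget $B=rn$. For every outcome law and every $b\in\mathcal E$, the estimator (4) computed from its scores is unbiased, and*

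$$
\operatorname{Var}(\hat V_b)\le\frac{\sigma_*^2}{2n}+\frac{3W_*^2}{B}+\frac{\sigma_*^2\log|\mathcal E|}{2}\Big(\frac1n+\frac{4\log N}{B}\Big)^2 .
$$

*Conversely, even when the release and the estimator may depend on $P$,*

$$
\liminf_{n\to\infty}\ \sqrt n\,\sup_P\operatorname{Err}(n,rn)\ \ge\ \frac1{22}\max\Big\{\sigma_*,\frac{W_*}{\sqrt r}\Big\}.
$$

The last variance term is at most the first once $n\ge(1+4\log N/r)^2\log|\mathcal E|$. The size of the contract and the size $N$ of the coarsest exact deterministic refinement enter only through this threshold.

## 5 Consequences for policy classes

In this section there are two actions, behavior is uniform, $G$ is constant, and the contract lists the values of finitely many policies. The symbol $\asymp$ denotes equality up to absolute constant factors.

### 5.1 Independent features and the dual VC dimension

**Proposition 5.1 (Independent features).** *Let $H$ be uniform on $\{-1,1\}^p$, and let $\pi_j(1\mid h)=(1+\gamma_jh_j)/2$ with $\gamma_j\in[0,1]$, $j=1,\dots,p$. Then*

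$$
\operatorname{Err}(n,B)\asymp\frac1{\sqrt n}+\inf_{\delta\ge0}\Big\{\delta+\Big(\frac1B\sum_j(\gamma_j-\delta)_+^2\Big)^{1/2}\Big\}.
$$

For example, let $\gamma_j=j^{-\alpha}$ and $p\ge B\ge2$. Up to constants depending on $\alpha$, the second term is as follows.

| Decay | $0<\alpha<1/2$ | $\alpha=1/2$ | $\alpha>1/2$ |
|---|---|---|---|
| Error due to the budget | $B^{-\alpha}$ | $\sqrt{\log B/B}$ | $B^{-1/2}$ |

The *dual VC dimension* $d^*$ of a class of deterministic policies is the largest $d$ for which some $d$ policies display all $2^d$ action patterns as the history varies.

**Corollary 5.2 (Deterministic policies).** *For every finite class of deterministic policies with $d^*\ge1$,*

$$
\sup_P\operatorname{Err}(n,B)\asymp\min\Big\{1,\ \frac1{\sqrt n}+\sqrt{\frac{d^*}{B}}\Big\}.
$$

Any number of one-sided threshold rules on a single score has $d^*\le1$, so a constant budget per record suffices. The $p$ rules that each follow one of $p$ binary features have $d^*=p$, although their ordinary VC dimension is at most $\log_2p$. The dimension that governs release can therefore be exponentially larger than the one that governs learning from full histories.

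### 5.2 Smooth policies and deterministic refinement

**Corollary 5.3 (Single-index policies).** *Let histories lie in the unit ball of $\mathbb R^p$. Let $\pi_j(1\mid h)=\phi_j(u_j^\top h)$, where $\|u_j\|\le1$ and $\phi_j:[-1,1]\to[0,1]$ is 1-Lipschitz.*

*(i) For every $p$, every $P$ and any finite number of such policies,*

$$
\operatorname{Err}(n,B)\le\sqrt{2/n}+2/\sqrt B .
$$

*(ii) For every $r\ge1$ there is such an instance, with $p=\lceil8r\rceil$, that has the following property. If one deterministic label map $J$, with $J(H)$ of entropy at most $r$, is applied to every record, then every estimator has worst-case error at least $1/(16\sqrt r)$ for every $n$.*

To guarantee error $O(n^{-1/2})$ in all dimensions, a deterministic refinement needs order $n$ nats per record. A randomized release needs one.

## 6 Discussion

The evaluation weights remain the object that a release must carry, as in [2]. Once randomization is allowed, they need only be preserved in conditional mean, and only up to an $L^1$ error comparable to the target accuracy. The information this requires is set by the release width.

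The width exchanges the usual roles of policies and histories. In learning theory, Gaussian variables are attached to sampled histories and the supremum runs over policies. In (1), they are attached to the evaluations and the history is coupled to them. This exchange explains the dual dimension in Corollary 5.2.

The results also give a benchmark for proposed releases. Lee, Zou and Kosorok observed that refinements with equal conditional entropy can differ greatly in ambiguity. Theorem 3.1 gives, up to a constant, the best error that any release at that entropy could have, and a randomized release with the same information budget attains it.

## Appendix A. Exact releases and their information cost

This appendix analyzes the channel (2) and then proves Theorem 2.1.

### A.1 The random-precision channel

**Lemma A.1 (Mean, variance and information).** *In the setting of Section 2.2, let $Z$ be standard Gaussian and $\Gamma=\mathbb E\max_{t\in T}\{\langle t,Z\rangle-\psi(t)\}$.*

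*(i) For every $x\in T$, $\mathbb E\hat x=x$ and $\mathbb E\|\hat x-x\|^2\le2\kappa\{\psi(x)+\Gamma\}$.*

*(ii) For a random input $X\in T$ independent of $(\beta,S)$, the output satisfies $I(X;\hat X)\le2\{\mathbb E\psi(X)+\Gamma\}/\kappa$.*

*(iii) Suppose $|T|\le N$ and $p_s$ is replaced by $x$ for $s\ge\bar s$. Then (i) still holds, and (ii) holds with $\log N/(1+\kappa\bar s)$ added to the bound. Moreover, $|\hat x|\le(1+2\kappa\bar s)\max_{t\in T}|t|$ for every seminorm $|\cdot|$.*

**Proof.**

*Integrated error.* Fix $x\in T$ and $z\in\mathbb R^D$. For $s\ge0$, let

$$
F(s)=\max_{t\in T}\Big\{\langle z,t-x\rangle-\psi(t)-\frac s2\|t-x\|^2\Big\}.
$$

This function is convex and Lipschitz. Taking $t=x$ shows that $F\ge-\psi(x)$. Any maximizer $t_s$ gives the subgradient $-\frac12\|t_s-x\|^2$, which equals $F'(s)$ for almost every $s$. Hence

$$
\frac12\int_0^\infty\|t_s-x\|^2ds\le F(0)+\psi(x).
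$$

For $s>0$, the maximizers are exactly the minimizers of $\frac s2\|x+z/s-t\|^2+\psi(t)$. Also, $\xi_s$ has the law of $x+Z/s$. Set $z=Z$, note that $\mathbb EF(0)=\Gamma$, and apply Tonelli's theorem:

$$
\int_0^\infty\mathbb E\|p_s-x\|^2ds\le2\{\psi(x)+\Gamma\}. \tag{5}
$$

*Variance and mean.* Condition on $\beta$ and write

$$
e_s=p_s-x,\qquad E_s=\int_0^se_u\,du,\qquad q(s)=\frac1{1+\kappa s}.
$$

By (5), $e$ is square integrable for almost every $\beta$. The density of $S$ is $-q'=\kappa q^2$, and

$$
\hat x-x=\frac{e_S}{q(S)}-\kappa E_S .
$$

For almost every $s$,

$$
\|e_s-\kappa q(s)E_s\|^2=\|e_s\|^2-\kappa\,\frac{d}{ds}\big\{q(s)\|E_s\|^2\big\}.
$$

The function $q\|E\|^2$ is nonnegative and vanishes at zero. Integrating over $[0,u]$ and letting $u\to\infty$ gives

$$
\mathbb E\big(\|\hat x-x\|^2\mid\beta\big)=\kappa\int_0^\infty\|e_s-\kappa q(s)E_s\|^2ds\le\kappa\int_0^\infty\|e_s\|^2ds .
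$$

In particular, $\hat x$ is integrable, and

$$
\mathbb E(\hat x-x\mid\beta)=\kappa\int_0^\infty\{q(s)e_s-\kappa q(s)^2E_s\}\,ds=\kappa\lim_{s\to\infty}q(s)E_s=0 .
$$

The limit is zero because $\|E_s\|=O(\sqrt s)$ by Cauchy–Schwarz. Averaging over $\beta$ and using (5) proves (i).

*Information.* Given $S=s$, the output is a function of $\xi_s$ and the increments $\beta(u^{-2})-\beta(s^{-2})$, $0<u\le s$. These increments are independent of $(X,\xi_s)$. Since $S$ is independent of $X$,

$$
I(X;\hat X)\le I(X;\hat X\mid S)\le\mathbb E\,\mathcal I(S),\qquad \mathcal I(s)=I(X;sX+Z),
$$

where $Z$ is independent of $X$. The I-MMSE identity [11, Theorem 2] states that

$$
\mathcal I(s)=\int_0^su\operatorname{mmse}(u)\,du,\qquad \operatorname{mmse}(u)=\mathbb E\|X-\mathbb E(X\mid uX+Z)\|^2 .
$$

Because $p_u$ is a function of $\xi_u$, we have $\operatorname{mmse}(u)\le\mathbb E\|p_u-X\|^2$. Therefore

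$$
\mathbb E\,\mathcal I(S)=\int_0^\infty u\,q(u)\operatorname{mmse}(u)\,du\le\frac1\kappa\int_0^\infty\mathbb E\|p_u-X\|^2du .
$$

Now (5) proves (ii).

*Truncation.* The replacement sets $e_s=0$ for $s\ge\bar s$. Inequality (5) remains true, and the calculation of the mean and variance applies unchanged. Given $S=s\ge\bar s$, the information is at most $\log N$, and this event has probability $q(\bar s)$. Finally, with $S'=\min(S,\bar s)$,

$$
\hat x=(1+\kappa S')p_{S'}-\kappa\int_0^{S'}p_s\,ds .
$$

The seminorm bound follows from the triangle inequality. ∎

### A.2 Proof of Theorem 2.1

**Lower bound.** Let $\hat v$ be a score release with $I(H;\hat v\mid G)\le r$ and $\tau^2=\max_b\mathbb E\hat v_{b,A}^2<\infty$. Jensen's inequality gives $\|v\|_2\le\tau$.

Fix $\lambda$ and a coupling in (1). Draw $\hat v$ conditionally independently of $Z$ given $H$, and put $\hat x_{b,a}=\sqrt{\lambda_b\mu_a(G)}\,\hat v_{b,a}$. Then $\mathbb E(\hat x\mid H,Z)=x_\lambda(H)$ and $\mathbb E\|\hat x\|^2\le\tau^2$. Since $\hat x$ is a function of $(\hat v,G)$,

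$$
\mathbb E\langle x_\lambda(H),Z\rangle=\mathbb E\big\langle\hat x,\mathbb E(Z\mid\hat v,G)\big\rangle\le\tau\big\{\mathbb E\|\mathbb E(Z\mid\hat v,G)\|^2\big\}^{1/2}.
$$

A law with mean $m$ has relative entropy at least $\|m\|^2/2$ from the standard Gaussian. This is the Donsker–Varadhan inequality with test function $\langle m,\cdot\rangle$. Consequently,

$$
\mathbb E\|\mathbb E(Z\mid\hat v,G)\|^2\le2I(Z;\hat v,G)=2I(Z;\hat v\mid G)\le2I(H;\hat v\mid G)\le2r .
$$

The equality uses the independence of $Z$ and $G$. Thus $W(v)\le\tau\sqrt{2r}$.

**Upper bound for a fixed allocation.** Fix $W'>W(v)$ and a vector $\lambda$ with positive entries. Let $T_g$ be the closure of $x_\lambda(\mathcal H_R(g))$, which is compact.

For a random vector $X$ in a compact set $T$, Kantorovich duality for the quadratic cost [12, Theorem 5.10] gives

$$
\sup_{\text{couplings}}\mathbb E\langle X,Z\rangle=\inf_{\psi\in C(T)}\Big[\mathbb E\psi(X)+\mathbb E\max_{t\in T}\{\langle t,Z\rangle-\psi(t)\}\Big].
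$$

Apply this to the law of $x_\lambda(H)$ given $G=g$, for each fiber of positive probability. The fiberwise couplings combine into one in which $Z$ is independent of $G$. Drawing $H$ given $(G,x_\lambda(H))$ extends it to a coupling allowed in (1). Hence there are penalties $\psi_g$, with associated constants $\Gamma_g$, such that

$$
\mathbb E\{\psi_G(x_\lambda(H))+\Gamma_G\}\le W'.
$$

On null fibers take $\psi_g=0$.

In fiber $g$, apply (2) with $T_g$, $\psi_g$ and $\kappa=2W'/r$. Set $\hat v_{b,a}=\hat x_{b,a}/\sqrt{\lambda_b\mu_a(g)}$. By Lemma A.1, this is a score release with $I(H;\hat v\mid G)\le r$. Its errors $y_b=\mathbb E\{\hat v_{b,A}-v_b(H,A)\}^2$ satisfy

$$
\sum_b\lambda_by_b\le2\kappa W'=4W'^2/r . \tag{6}
$$

**One release for all evaluations.** Let $\mathcal Y\subset[0,\infty)^{\mathcal E}$ be the set of finite error vectors of score releases with information at most $r$. Mixing kernels preserves unbiasedness and averages their error vectors. Mutual information is convex in the kernel. Thus $\mathcal Y$ is convex.

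By (6), $\inf_{y\in\mathcal Y}\langle\lambda,y\rangle\le4W'^2/r$ for positive $\lambda$. For general $\lambda$, apply this to $(1-\epsilon)\lambda+\epsilon\mathbf 1/|\mathcal E|$, use $y\ge0$, and let $\epsilon\downarrow0$. The minimax theorem [13] now gives

$$
\inf_{y\in\mathcal Y}\max_by_b=\max_\lambda\inf_{y\in\mathcal Y}\langle\lambda,y\rangle\le4W'^2/r .
$$

Finally, $\mathbb E\hat v_{b,A}^2=\mathbb Ev_b(H,A)^2+y_b$. Let $W'\downarrow W(v)$. ∎

## Appendix B. Minimax error under an information budget

The lower bound extracts a score release from an arbitrary joint release. We first pass to one record and then dualize a two-point testing bound.

### B.1 Reduction to one record

Fix a release $M$ with budget $B$. For measurable $\theta:\mathcal H\times[K]\to[-1,1]$, let $Y(a)$ given $H=h$ be Bernoulli with mean $\{1+\theta(h,a)\}/2$. Let $\mathbb Q_\theta$ be the resulting law of $(M,G^n,A^n,Y^n)$.

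**Lemma B.1 (One-record channel).** *There is a kernel from $H$ to a random element $U$, with $U$ conditionally independent of $A$ given $H$, such that $I(H;U\mid G)\le B/n$ and, for every $\theta$,*

$$
\operatorname{KL}(\mathbb Q_\theta\,\|\,\mathbb Q_0)\le n\,\mathbb E\big[\mathbb E\{\theta(H,A)\mid U,A\}^2\big].
$$

**Proof.** Put $U_i=(M,H^{i-1},G^n)$. Let $\iota$ be an independent uniform index in $[n]$, and set $(H,A)=(H_\iota,A_\iota)$ and $U=(\iota,U_\iota)$. The conditional independence holds by construction.

Given $G_i$, the history $H_i$ is independent of $(H^{i-1},G^n)$. The chain rule therefore gives

$$
nI(H;U\mid G)=\sum_iI(H_i;M\mid H^{i-1},G^n)=I(H^n;M\mid G^n)\le B .
$$

The law of $(M,G^n,A^n)$ does not depend on $\theta$. Under $\mathbb Q_0$, the outcomes are fair coins independent of these variables and of each other. The divergence of Bernoulli$\{(1+t)/2\}$ from a fair coin is at most $t^2$. The chain rule and then Jensen's inequality give

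$$
\begin{aligned}
\operatorname{KL}(\mathbb Q_\theta\,\|\,\mathbb Q_0)
&\le\sum_i\mathbb E_\theta\big[\mathbb E_\theta\{\theta(H_i,A_i)\mid M,G^n,A^n,Y^{i-1}\}^2\big]\\
&\le\sum_i\mathbb E_\theta\big[\mathbb E_\theta\{\theta(H_i,A_i)\mid U_i,A^n,Y^{i-1}\}^2\big].
\end{aligned}
$$

Given $(H^n,M)$, the law of $(A^n,Y^{i-1})$ depends only on $(G^n,H^{i-1})$. Hence $(A^n,Y^{i-1})$ is conditionally independent of $H_i$ given $U_i$. The last conditional expectation therefore equals $\mathbb E\{\theta(H_i,A_i)\mid U_i,A_i\}$. Summing over $i$ proves the claim. ∎

### B.2 Proof of Theorem 3.1

**Upper bound.** Fix a bounded $v$. Apply a score release for $v$ with information at most $r=B/n$ independently to each record. The total budget is at most $B$.

The estimator (4) has bias $\mathbb E\{(v_b-w_b)(H,A)(Y-\frac12)\}$, of absolute value at most $\|w-v\|_1/2$. Its variance is at most $\mathbb E\hat v_{b,A}^2/(4n)$. By Theorem 2.1,

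$$
\operatorname{Err}(n,B)\le\frac{\|w-v\|_1}2+\frac{\|v\|_2}{2\sqrt n}+\frac{W(v)}{\sqrt B}.
$$

Take the infimum over $v$.

**Testing bound.** Fix any release with budget $B$ and any estimator, and take $U$ from Lemma B.1. Put $\eta=1/(2\sqrt n)$ and

$$
\omega_b=\sup\Big\{\mathbb E(w_b\theta):\ |\theta|\le1,\ \|\mathbb E(\theta\mid U,A)\|_{L^2}\le\eta\Big\},\qquad\omega=\max_b\omega_b .
$$

Here $w_b$ and $\theta$ are evaluated at $(H,A)$.

For a feasible $\theta$, both $\mathbb Q_\theta$ and $\mathbb Q_{-\theta}$ have divergence at most $1/4$ from $\mathbb Q_0$. By Pinsker's inequality and the triangle inequality, their total variation distance is at most $2^{-1/2}$. Their values of $V_b$ differ by $\Delta=\mathbb E(w_b\theta)$.

The squared distances from any number to these two values sum to at least $\Delta^2/2$. Integrating against $\min(\mathbb Q_\theta,\mathbb Q_{-\theta})$ shows that one of the two mean squared errors is at least $(1-2^{-1/2})\Delta^2/4$. Thus the worst-case error of the estimator is at least

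$$
\tfrac12(1-2^{-1/2})^{1/2}\,\omega\ \ge\ 0.27\,\omega . \tag{7}
$$

**Duality.** For a bounded measurable function $c$ of $(U,A)$, define $v^c(h,a)=\mathbb E\{c(U,a)\mid H=h\}$ and

$$
\mathcal L(\theta,c)=\mathbb E\{(w_b-v^c)\theta\}+\eta\|c\|_{L^2}
=\mathbb E(w_b\theta)-\mathbb E\{c\,\mathbb E(\theta\mid U,A)\}+\eta\|c\|_{L^2}.
$$

If $\theta$ is feasible, then $\inf_c\mathcal L(\theta,c)=\mathbb E(w_b\theta)$. Otherwise the infimum is $-\infty$, as is seen by taking large multiples of $\mathbb E(\theta\mid U,A)$.

The unit ball of $L^\infty$ is weak-\* compact. The function $\mathcal L$ is affine and weak-\* continuous in $\theta$, and it is convex and continuous in $c$. The minimax theorem [13] gives

$$
\omega_b=\inf_c\big\{\mathbb E|w_b-v^c|+\eta\|c\|_{L^2}\big\}.
$$

**The induced score release.** Fix $\omega'>\omega$. For each $b$, choose $c_b$ for which the last objective is at most $\omega'$, and set $v_b=v^{c_b}$. Then $\hat v_{b,a}=c_b(U,a)$ is a score release for the bounded array $v$. Its information is at most $B/n$ by data processing. Moreover,

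$$
\|w-v\|_1\le\omega',\qquad \Sigma_{B/n}(v)\le(\omega'/\eta)^2=4n\omega'^2 .
$$

The lower bound in Theorem 2.1 yields $\|v\|_2\le2\sqrt n\,\omega'$ and $W(v)\le2\sqrt{2B}\,\omega'$. Hence $\Psi(n,B)\le(3+2\sqrt2)\,\omega'$. Let $\omega'\downarrow\omega$ and combine with (7). Since $(3+2\sqrt2)/0.27<22$, the theorem follows. ∎

### B.3 Proofs of the corollaries

**Proof of Corollary 3.2.** Taking $v=w$ bounds the upper limit.

For the lower limit, let $v^{(n)}$ be within $1/n$ of the infimum in (3). The upper bound implies that $\|w-v^{(n)}\|_1\to0$ and that $\|v^{(n)}\|_2$ stays bounded. Thus $v^{(n)}\to w$ weakly in $L^2$.

By Cauchy–Schwarz, $W(v)\le\sqrt{K|\mathcal E|}\,\|v\|_2$. Both $\|\cdot\|_2$ and $W$ are therefore continuous seminorms on $L^2$, and so they are weakly lower semicontinuous. This bounds the lower limit. ∎

**Proof of Corollary 3.3.** Regard the string and the seed together as $M$. Its budget is at most the entropy of the string given $G^n$ and the seed. This entropy is at most $k\log2$, which proves the lower bound.

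For the upper bound we use the strong functional representation lemma [14, Theorem 1]. It states that if $I(X;M)=j<\infty$ bits, then $M$ can be generated from $X$ and an independent seed so that its entropy given the seed is at most $j+\log_2(j+1)+4$ bits.

Take a release with budget $(k/2)\log2$. Apply the lemma conditionally on each value of $G^n$, with independent seeds. By Jensen's inequality, a prefix-free code then has expected length at most

$$
k/2+\log_2(k/2+1)+5\le k .
$$

Halving $B$ increases $\Psi$ by a factor of at most $\sqrt2$. ∎

**Proof of Corollary 3.4.** The proofs of Theorems 2.1 and 3.1 use only two facts about the weights: $w_b$ is integrable with known mean, and $V_b=\mathbb E(w_bY)$. Apply those theorems with history $(H,A)$, base release $(G,A)$ and a single dummy action. This proves (i).

For a pre-action release,

$$
I(H^n;M\mid G^n,A^n)\le I(H^n,A^n;M\mid G^n)=I(H^n;M\mid G^n).
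$$

The lower bound in (ii) therefore follows from (i).

For the upper bound, take a score kernel $Q(\cdot\mid h,a)$ from (i) with $I(H;\hat v\mid G,A)\le\mu_{\min}B/n$. Let $\bar Q(\cdot\mid g,a)$ be its output law given $(G,A)=(g,a)$. Before the action, release one independent draw from $Q(\cdot\mid H,a)$ for every $a$. The information per record is at most

$$
\mathbb E\sum_a\operatorname{KL}\{Q(\cdot\mid H,a)\,\|\,\bar Q(\cdot\mid G,a)\}\le\frac{I(H;\hat v\mid G,A)}{\mu_{\min}}\le\frac Bn .
$$

The evaluator uses the draw indexed by the realized action. ∎

## Appendix C. Online repair

**Proof of Theorem 4.1.**

*Budget.* Given $G^n$ and the earlier scores, $\lambda_i$ is fixed. The score $\hat w_i$ then depends on $H^n$ only through the channel of Lemma A.1(iii), with $\psi=0$ and $\Gamma\le W_*$. That lemma holds for every input law, so

$$
I(H^n;\hat w_i\mid G^n,\hat w_1,\dots,\hat w_{i-1})\le\frac{2W_*}{\kappa}+\frac{\log N}{1+\kappa\bar s}\le r .
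$$

Summing over $i$ gives the budget.

*Mean.* Given the first $i-1$ records and their scores, $\hat w_i$ is a score release for $w$. The variables

$$
\hat w_{i,b,A_i}\big(Y_i-\tfrac12\big)-\big(V_b-\tfrac12\bar w_b\big)
$$

are therefore martingale differences. It follows that $\hat V_b$ is unbiased and that

$$
\operatorname{Var}(\hat V_b)\le\frac1{4n^2}\sum_i\mathbb E\ell_{i,b}. \tag{8}
$$

*Variance.* Apply Lemma A.1(iii) to the seminorm $|x|=(\sum_ax_{b,a}^2/\lambda_{i,b})^{1/2}$. This gives $0\le\ell_{i,b}\le L$. Lemma A.1(i) gives

$$
\mathbb E\langle\lambda_i,\ell_i\rangle=\mathbb E\|\hat x\|^2\le\sigma_*^2+2\kappa W_*=\sigma_*^2+8W_*^2/r .
$$

Let $\Phi_i=\sum_b2^{\sum_{j\le i}\ell_{j,b}/L}$, so that $\Phi_0=|\mathcal E|$. Since $2^y\le1+y$ on $[0,1]$,

$$
\Phi_i\le\Phi_{i-1}\big(1+\langle\lambda_i,\ell_i\rangle/L\big).
$$

Taking logarithms and summing shows that, for each $b$,

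$$
\log2\sum_i\ell_{i,b}\le L\log|\mathcal E|+\sum_i\langle\lambda_i,\ell_i\rangle .
$$

Take expectations and substitute in (8). The stated bound follows from $1/(4\log2)<3/8$.

*Converse.* A point mass $P$ attains $\|w\|_2=\sigma_*$. Next, take $g$ and $\lambda$ attaining $W_*$, and choose one history for each weight array in that fiber. Let $H$ be the chosen history that maximizes $\langle x_\lambda(h),Z\rangle$, and let $P$ be its law. This coupling shows that $W(w)\ge W_*$. Apply Theorem 3.1 and Corollary 3.2 to these two laws. ∎

## Appendix D. Policy classes

Put $\chi(1)=1$, $\chi(2)=-1$ and $f_j(h)=2\pi_j(1\mid h)-1$. Then $w_j(h,a)=1+f_j(h)\chi(a)$.

Consider any array $v$ of this form with $|f_j|\le1$. Write $Z_{j,a}=\{\zeta_j'+\chi(a)\zeta_j\}/\sqrt2$, where $\zeta$ and $\zeta'$ are independent standard Gaussian vectors. Then $\langle x_\lambda(h),Z\rangle=\sum_j\sqrt{\lambda_j}\{\zeta'_j+f_j(h)\zeta_j\}$, and so

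$$
\|v\|_2\le\sqrt2,\qquad W(v)\le\sup_\lambda\mathbb E\sup_h\sum_j\sqrt{\lambda_j}\,f_j(h)\zeta_j . \tag{9}
$$

**Proof of Proposition 5.1.** Write $\rho(\delta)=\{\sum_j(\gamma_j-\delta)_+^2\}^{1/2}$.

For the upper bound, take $v_j(h,a)=1+(\gamma_j-\delta)_+h_j\chi(a)$. Then $\|w-v\|_1\le\delta$. By (9) and Cauchy–Schwarz, $\|v\|_2\le\sqrt2$ and $W(v)\le\rho(\delta)$.

For the lower bound, let $v$ be any bounded array and put $\delta=\|w-v\|_1$. Since $\mathbb Ew_j=1$, we have $\|v\|_2\ge1-\delta$. The objective in (3) is therefore at least $n^{-1/2}$.

Now take $\zeta_j=H_j|\zeta''_j|$, where $\zeta'$, $\zeta''$ and $H$ are independent and $\zeta''$ is standard Gaussian. This defines a valid coupling. With $c_0=\mathbb E|\zeta''_1|$,

$$
\mathbb E\langle x_\lambda(H),Z\rangle=c_0\sum_j\sqrt{\lambda_j}\,\mathbb E\{v_j(H,A)\chi(A)H_j\}\ge c_0\sum_j\sqrt{\lambda_j}\,(\gamma_j-\delta).
$$

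If $\rho(\delta)>0$, choosing $\lambda_j\propto(\gamma_j-\delta)_+^2$ gives $W(v)\ge c_0\rho(\delta)$. The same bound is trivial if $\rho(\delta)=0$. The objective is thus also at least $\delta+c_0\rho(\delta)/\sqrt B$. Theorem 3.1 completes the proof. ∎

**Proof of Corollary 5.2.** The functions $j\mapsto f_j(h)$, indexed by $h$, form a binary class of VC dimension $d^*$. For $0<\epsilon\le2$, its covering numbers in $L^2(\lambda)$ are at most $(C/\epsilon)^{Cd^*}$, uniformly in $\lambda$ [15, Theorem 8.3.18]. Dudley's inequality [15, Theorem 8.1.3] and (9) give $W(w)\le C'\sqrt{d^*}$. Taking $v=w$ or $v=0$ in (3) proves the upper bound.

For the lower bound, choose $d^*$ policies and one history for each of their $2^{d^*}$ action patterns. Let $P$ be uniform on these histories. Shrinking the contract cannot increase the error. Apply Proposition 5.1 with $p=d^*$ and all $\gamma_j=1$. ∎

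**Proof of Corollary 5.3.** For (i), note that $|f_j(h)-f_j(h')|\le2|u_j^\top(h-h')|$. The Sudakov–Fernique inequality [15, Theorem 7.2.11] and (9) give

$$
W(w)\le2\sup_\lambda\mathbb E\Big\|\sum_j\sqrt{\lambda_j}\,\zeta_ju_j\Big\|\le2 .
$$

Take $v=w$ in (3).

For (ii), let $H=\varepsilon/\sqrt p$ with $\varepsilon$ uniform on $\{-1,1\}^p$. Let $\pi_j(1\mid h)=(1+h_j)/2$ for $j=1,\dots,p$. Put $m_j=\mathbb E(\varepsilon_j\mid J)$. Pinsker's inequality and the independence of the coordinates give

$$
\sum_j\mathbb Em_j^2\le2\sum_jI(\varepsilon_j;J)\le2I(\varepsilon;J)\le2r .
$$

Some $j$ therefore has $\mathbb Em_j^2\le1/4$.

Take $\theta=\chi(A)(\varepsilon_j-m_j)/2$ in the Bernoulli model of Appendix B.1. Then $|\theta|\le1$ and $\mathbb E(\theta\mid J,A)=0$. The models $\theta$ and $-\theta$ thus give the same law of $(J,A,Y)$. Their values for $\pi_j$ differ by

$$
\mathbb E(w_j\theta)=\frac{1-\mathbb Em_j^2}{2\sqrt p}\ge\frac3{8\sqrt p}\ge\frac1{8\sqrt r},
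$$

since $p\le9r$. Every estimator has error at least half this difference under one of the two models. ∎

## Appendix E. Positioning and scope

### E.1 Related formulations and borrowed tools

**Releases for OPE.** The contract, the evaluation weights and release-measurable behavior come from [2]. That paper measures the population ambiguity of a deterministic map. Theorem 3.1 optimizes finite-sample error over all releases at a given information budget. The preprint [27] also concerns the information cost of policy evaluation with finite alphabets. We have not compared it in detail and use nothing from it.

**Constrained estimation.** The auxiliary variable in Lemma B.1 is the one used for testing against independence by Ahlswede and Csiszár [3]. Hadar, Liu, Polyanskiy and Shayevitz [5] obtain the exact constant for one binary or Gaussian correlation, even with interaction. The order of their one-way binary bound corresponds to $p=1$ in Proposition 5.1.

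The duality between two-point bounds and linear estimators follows [20, 21]. Bounding the squared conditional mean of a Gaussian vector by its information is standard, and [22] uses a form of it for distributed estimation. Under local differential privacy, families of linear queries are characterized by factorization norms [23]. The width $W$ plays the corresponding role for information and bit budgets. The link between VC dimension and one-way communication under product distributions is due to [24], for one evaluation at constant error.

**Gaussian width.** The coupling functional in (1), for fixed $\lambda$ and a single fiber, goes back to Fernique. Liu [16] characterized it by a rate–distortion integral. For $\psi=0$, the bound (5) and its proof are those of Zadik's area identity [7]. Pathak and Zhivotovskiy [8] proved a version for convex sets. A two-sided comparison of the integrated Bayes risk with the coupling functional is due to Khribch and Chérief-Abdellatif, as reported in [17]; see also [18].

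These results concern reconstructions that may be biased. Theorem 2.1 adds that the same functional is the cost of exact unbiasedness. Theorem 3.1 adds that it determines the minimax error over all releases.

**Debiasing and allocation.** Formula (2) is a continuous form of randomized telescoping [9, 10], which has also been used to debias gradient compression [26]. The variance calculation in Lemma A.1 is the classical identity for the Hardy averaging operator [19]. The allocation step of Algorithm 1 is exponential weighting [25].

### E.2 Limits of the results

The release may not depend on outcomes, and the evaluator sends no messages to the data holder. Error is measured for each evaluation separately and then maximized over the contract. The expected maximum of the errors is a different criterion and is not characterized here.

Theorem 3.1 assumes a known history law. For an unknown law, Theorem 4.1 is optimal only in the worst case over laws, and it has a second-order term. For strictly pre-action releases with behavior varying within fibers, the bounds of Corollary 3.4(ii) differ by a further factor of at most $\mu_{\min}^{-1/2}$.

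The budget limits average information or expected code length. It does not impose a fixed alphabet on each record, and it does not imply differential privacy. No running-time bound is claimed for evaluating (3) or for simulating (2).
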